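# Recovering the latent state without a model for the transient hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent state hazard model of Moghaddass and Rudin writes the failure rate of a machine as accumulated wear plus a transient response to current conditions. We show that the wear can be recovered without modeling the transient. Let the covariates follow an unknown stationary elliptic diffusion in any dimension $d$, and let the transient be any bounded measurable function of the current covariates. The total hazard then has no uniformly consistent estimator. Nevertheless, if the wear rate has $s$ derivatives, three linear systems estimate the latent state at rate $n^{-(s+1)/(2s+2+d)}$. This rate is minimax even when the transient and the covariate law are known. The transient may also depend arbitrarily on age, at the unavoidable cost of one linear trend. For exponential wear rates we obtain root-$n$ estimates and confidence intervals. The motion of the covariates is essential: if they are frozen, even a constant wear rate cannot be estimated faster than $1/\log n$.

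## 1. Introduction

An operator who sees the failure risk of a turbine rise needs to know whether it will fall again. Risk caused by a hot afternoon passes, while risk caused by damage remains until the machine is repaired. Moghaddass and Rudin (2015) expressed this distinction by splitting the hazard into a latent state, which integrates the covariate history, and a transient term, which depends on current measurements. Their stated aim was to separate the two under minimal distributional assumptions, so that warnings could be based on the latent state alone. Their method gives both terms a log-linear form.

The form of the transient is the harder one to defend. Cut-out speeds, resonances and icing can make it an irregular function of many sensors. The same sensors drive the wear, so an error in the transient can be mistaken for damage. We ask how much must be known about the transient in order to learn the latent state. When the covariates diffuse, boundedness is enough. The results are as follows.

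1. *An oracle inequality.* Given a $D$-dimensional space of candidate wear rates, we estimate the latent state with error of order $\sqrt{D/n}$ plus the approximation error. No term depends on the complexity of the transient (Theorem 1).

2. *Optimal rates.* The resulting rate over Sobolev classes cannot be improved by revealing the transient. There is no logarithmic loss and no restriction on the dimension (Theorem 2).

3. *Inference.* The wear coefficients of the original model have asymptotically normal root-$n$ estimators, whatever the transient (Theorem 3 and Corollary 1).

4. *The role of motion.* An age-free transient and the latent state are identified in every stationary environment (Proposition 1). With frozen covariates, however, no polynomial rate is possible (Theorem 4).

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 gives the estimator and its properties, Section 5 applies them to exponential wear, and Section 6 discusses limitations. Proofs are in the Appendices.

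## 2. Related work

Three groups of earlier results are relevant.

The first concerns additive hazards and cumulative exposure. Lin and Ying (1994) and McKeague and Sasieni (1994) developed linear estimating equations for hazards that are linear in the covariates. Sylvestre and Abrahamowicz (2009) fitted cumulative effects with splines. Wang and Ruppert (2015) found minimax prediction rates for regression on the integral of an unknown function along a path. Hazards driven by stochastic environments are surveyed by Singpurwalla (1995). These works do not separate a cumulative effect from an unrestricted instantaneous effect of the same covariates.

The second group removes a nonparametric nuisance term by residualization, following Robinson (1988). The closest results for hazards are those of Christgau, Petersen and Hansen (2023) and Christgau (2025), the latter covering partially additive hazard models. In this approach one estimates an intensity and a residual process, and the product of the two errors must be $o(n^{-1/2})$. In our model the intensity has no uniformly consistent estimator. Some condition of this kind is usually unavoidable (Robins and Ritov, 1997). For example, root-$n$ estimation of an expected conditional covariance requires average smoothness at least $d/4$ (Robins et al., 2009). We avoid such conditions by using the order of events in time.

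The third group supplies our tools. We adjust an instrument by approximate balancing (Zubizarreta, 2015; Athey, Imbens and Wager, 2018). We also replace a nuisance function by another with nearly the same conditional expectation, as is done with bridge functions (Miao, Geng and Tchetgen Tchetgen, 2018). Bennett et al. (2023) obtain root-$n$ inference in the resulting ill-posed problems under a source condition. We assume no such condition. Instead we prove that an approximate bridge always exists in a *known* space of polylogarithmic dimension at each age. The proof uses the Dirichlet quotient method of Bardos and Tartar (1973). It is a linear version of the squeezing property of Foias and Temam (1979).

What is new, to our knowledge, is the statistical consequence: a few explicit moment conditions on a lagged instrument remove every measurable transient at once, in every dimension.

## 3. The latent state hazard model with an unrestricted transient

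We observe $N=3n$ independent units. Time is scaled so that follow-up ends at age 3. We use the following notation.

- $X_t\in[0,1]^d$: the covariates at age $t$.
- $f(x)$: the wear rate.
- $A_th=\int_0^t h(X_u)\,du$: the accumulation of a function $h$.
- $g(t,x)$: the transient hazard.
- $\kappa(t,x)$: the hazard of censoring, for example by a shutdown.

Given the whole covariate path, the failure and censoring times are independent. Their hazards are

$$
\lambda(t)=\mu(t)+g(t,X_t),\qquad \mu(t)=A_tf, \tag{1}
$$

and $\kappa(t,X_t)$. We observe the path until failure, censoring or age 3, and which of these came first.

Fix $M\ge2$. The unknown functions $f,g,\kappa$ are measurable with values in $[0,M]$. The environment $X$ is a stationary reflected diffusion with marginal density $\rho$ and generator

$$
\mathcal Lu=\rho^{-1}\operatorname{div}(\rho a\nabla u)+b\cdot\nabla u. \tag{2}
$$

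The coefficients are unknown. We assume that $a$ and $b$ are measurable, $a$ is symmetric, $M^{-1}I\le a\le MI$ and $|b|\le M$. The density is $M$-Lipschitz and satisfies $M^{-1}\le\rho\le M$. Reversibility is not required. Precisely, (2) means $\mathcal L=-\mathcal A+b\cdot\nabla$, where $\mathcal A$ is the self-adjoint operator on $L^2(\rho)$ with quadratic form $\mathcal E(u)=\int\nabla u^\top a\nabla u\,\rho\,dx$ on $H^1([0,1]^d)$.

We treat two cases together.

**Case I.** The functions $g$ and $\kappa$ do not depend on age. The target is $f^*=f$.

**Case II.** They may depend on age in any way. A constant $c$ can then be moved from $f$ into $g$ as $ct$, so $f$ can only be identified up to a constant. The target is $f^*=f-\int f\,dx$.

### 3.1. Loss and decision-making

We measure the error of $\hat f$ by $\ell(\hat f-f^*)$, where

$$
\ell(h)^2=E\sup_{t\le3}(A_th)^2
$$

and the expectation is over the path of a new unit. Lemma 1 shows that $\ell$ is equivalent to the known Hilbert norm

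$$
\|h\|_{-1}=\sup\Big\{\int h\psi\,dx:\ \|\psi\|_{H^1}\le1\Big\}.
$$

This loss controls warning times. Consider Case I with $f\ge1/M$, and issue a warning when the latent state reaches a threshold, or at age 3 at the latest. The slope of $\mu$ is at least $1/M$. Replacing $f$ by $\hat f$ therefore moves the warning by at most $M\sup_t|A_t(\hat f-f)|$, simultaneously for all thresholds.

## 4. Properties and inference

### 4.1. Convexity and identifiability

Moghaddass and Rudin (2015) deduce identifiability from their Proposition 1, which asserts convexity of the penalized negative log-likelihood. That assertion is not correct in general. Take one unit that fails in the first period, and set the slopes to zero and the two unpenalized intercepts to $u$ and $-u$. The loss is $-\log(1-e^{-2\cosh u})$, which has a strict maximum at $u=0$.

Identifiability holds for a different reason, which needs no Markov assumption.

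**Proposition 1.** *Let $X$ be any measurable stationary process, and let $h(X_0)$ and $\gamma(X_0)$ be square integrable. For every $\tau>0$,*

$$
\int_0^\tau E\{A_th+\gamma(X_t)\}^2dt\ \ge\ \frac14\int_0^\tau E(A_th)^2dt.
$$

*The constant is sharp.*

Apply this to the difference of two hazards with age-free transients. It shows that the total hazard determines the latent state, and does so stably. But it yields an estimator only when the total hazard can be estimated, so we proceed differently.

### 4.2. Model training

Choose a linear space $\Phi$ of bounded functions, of dimension $D\ge1$. In Case II its elements must integrate to zero. We require that, for a fixed $\delta\in(0,1)$,

$$
\zeta^2:=\sup_{0\ne h\in\Phi}\frac{\sup_x h(x)^2}{\|h\|_{-1}^2}\le n^{1-\delta}. \tag{3}
$$

The tuning constants are

$$
J=\lceil n^{2/3}\rceil,\qquad K=\lceil\log n\rceil,\qquad L=\lceil e^{(\log n)^{1/2}}\rceil,\qquad \Lambda=e^{(\log n)^{1/4}},\qquad r=\Lambda\sqrt{D/n}.
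$$

Put $\varepsilon=1/J$, $t_j=1+j\varepsilon$ and $s_j=t_j+1$ for $0\le j<J$. Let $Y_j$ indicate that the unit is at risk at age $s_j$. Let $I_j$ indicate an observed failure in $(s_j,s_j+\varepsilon]$. For random arrays $U=(U_j)$ and $V=(V_j)$, define

$$
[U,V]=\varepsilon\sum_jE(Y_jU_jV_j).
$$

Divide the sample into three folds of size $n$. We write $[U,V]_i$ when the expectation is replaced by the average over fold $i$.

Let $\mathcal G$ be the Hilbert space of arrays $z=(z_j)$ of functions on $[0,1]^d$, with inner product $(z,\gamma)=\varepsilon\sum_j\int z_j\gamma_j\,dx$. In Case I we admit only arrays that are constant in $j$. Let $\Gamma_k\subset\mathcal G$ consist of the arrays whose entries are linear combinations of

$$
\prod_{i=1}^d\cos(\pi l_ix_i),\qquad l\in\{0,\dots,k\}^d,
$$

and let $\Pi_k$ be the orthogonal projection onto $\Gamma_k$. Superscripts $-$ and $+$ denote evaluation at the earlier and the later age:

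$$
z^-=(z_j(X_{t_j})),\quad z^+=(z_j(X_{s_j})),\quad A^-h=(A_{t_j}h),\quad A^+h=(A_{s_j}h).
$$

**Algorithm 1 (lagged balancing).** Each step is linear in $h$, so it is carried out on a basis of $\Phi$. Singular systems are solved with the pseudoinverse.

1. *Residualize.* Let $\hat\nu^h$ minimize $[A^-h-z^-,A^-h-z^-]_1$ over $z\in\Gamma_L$, and set $G^h=A^-h-(\hat\nu^h)^-$. Define an operator $\hat B$ on $\Gamma_K$ by $(\hat Bz,\gamma)=[z^-,\gamma^+]_1$.

2. *Balance.* Define $y^h\in\Gamma_K$ by $(y^h,\gamma)=[G^h,\gamma^+]_2$ for all $\gamma\in\Gamma_K$. Set
$$
R=(\hat B^*\hat B+r^2)^{-1}\hat B^*,\qquad \hat v^h=Ry^h,\qquad \hat Z^h=G^h-(\hat v^h)^-.
$$

3. *Solve.* Find $\hat f\in\Phi$ such that
$$
[\hat Z^h,A^+\hat f]_3=[\hat Z^h,I/\varepsilon]_3\qquad\text{for all }h\in\Phi.
$$

The instrument $\hat Z^h_j$ uses the path only up to one time unit before the failures with which it is compared. Step 2 makes it nearly orthogonal to the low frequencies of the later covariate. The key fact, Lemma 3, is that diffusion during the gap then makes it nearly orthogonal to all functions of that covariate. This remains true although survival across the gap depends on the unknown rough transient.

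### 4.3. Asymptotic properties

**Theorem 1.** *For every $p>0$ there are $C$ and $n_0$, depending only on $d,M,\delta,p$, with the following property. For $n\ge n_0$, every $\Phi$ satisfying (3), and every model in Case I or II,*

$$
P\Big\{\ell(\hat f-f^*)>C\Big(\sqrt{D/n}+\inf_{h\in\Phi}\ell(h-f^*)\Big)\Big\}\le p.
$$

**Theorem 2.** *Fix $s>0$ and put $\epsilon_n=n^{-(s+1)/(2s+2+d)}$. In either case, the following hold for some $c>0$.*

*(i) With a spline space $\Phi$, we have $\ell(\hat f-f^*)=O_P(\epsilon_n)$ uniformly over all models with $\|f\|_{H^s}\le M$.*

*(ii) Suppose the law of $X$ is known, and it is known that $g\equiv1$ and $\kappa\equiv0$. For large $n$, every estimator $\tilde f$ satisfies*
$$
\sup_{\|f\|_{H^s}\le M}P\{\ell(\tilde f-f^*)\ge c\epsilon_n\}\ge1/2.
$$

*(iii) Suppose the law of $X$ is known, $f\equiv1$ and $\kappa\equiv0$. Every estimator of the total hazard has, for some $g$, integrated mean squared error at least $c$ on a new path, with probability at least $1/2$.*

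Thus the latent state can be learned at the same rate whether the transient is known or unrestricted. Accumulation also gains one derivative: $\epsilon_n$ is the usual regression rate for smoothness $s+1$.

**Theorem 3.** *In addition to (3), suppose that $D$ is bounded by a fixed power of $\log n$, that $\inf_{h\in\Phi}\|h-f^*\|_{-1}=o(n^{-1/2})$, and that $\lambda\ge1/M$ on $[2,3]$. Fix $\psi\in H^1$ with*
$$
\liminf_n\ \sup_{0\ne h\in\Phi}\frac{\int h\psi\,dx}{\|h\|_{-1}}>0.
$$
*There are scales $\sigma_n$, determined by the model and fold 1 and bounded away from $0$ and $\infty$, such that*
$$
\frac{\sqrt n}{\sigma_n}\int(\hat f-f^*)\psi\,dx\ \Longrightarrow\ \mathcal N(0,1)
$$
*uniformly in $g,\kappa,a,b,\rho$. If Steps 2 and 3 are run on a fixed number $m\ge2$ of disjoint pairs of folds, with the same fold 1, then the Student interval from the $m$ estimates of $\int f^*\psi\,dx$ has asymptotically exact coverage.*

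The last device is that of Ibragimov and Müller (2010).

### 4.4. Frozen covariates

**Theorem 4.** *Replace the diffusion by $X_t\equiv X_0$, uniform on $[0,1]^d$. Let $\kappa\equiv0$ and $f\equiv\theta\in[0,1]$, and let $g(x)$ be measurable with values in $[0,2]$. Every estimator satisfies*

$$
\sup_{\theta,g}P\Big\{|\tilde\theta-\theta|\ge\frac1{16\log N}\Big\}\ge\frac12-o(1).
$$

Here a rough transient acts as a frailty (Vaupel, Manton and Stallard, 1979), and the early loss of frail units conceals the wear. Proposition 1 applies to this model, so stable identification alone cannot explain Theorem 1.

## 5. Application to exponential wear

With a constant wear baseline, the model of Moghaddass and Rudin has $f(x)=\exp(\beta_0+\beta^\top x)$. We keep this form and leave the transient unrestricted. In particular, the transient may be any bounded Cox hazard with an unknown baseline.

Fix a smooth nonzero function $\varphi\ge0$ supported in the interior of the cube, and let $c_f=\int f\varphi$. Integration by parts gives

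$$
u:=-\int f^*\nabla\varphi=c_f\beta,\qquad U:=\int f^*\nabla^2\varphi=c_f\beta\beta^\top.
$$

For $\beta\ne0$ it follows that

$$
\beta=\frac{Uu}{|u|^2},\qquad e^{\beta_0}=\frac{|u|^2}{\operatorname{tr}(U)\int e^{\beta^\top x}\varphi(x)\,dx}. \tag{4}
$$

Let $\Phi$ be the polynomials of degree at most $\lceil\log n\rceil$ in each variable, centered in Case II. Substitute $\hat f$ for $f^*$ in $u$ and $U$, and apply (4).

**Corollary 1.** *Fix $(\beta_0,\beta)$ with $\beta\ne0$ and $1/M\le f\le M$. Each coefficient estimate is root-$n$ consistent and satisfies the conclusions of Theorem 3, uniformly over all transients, censoring hazards and environments of Section 3.*

The exponential form therefore also recovers the linear trend that is lost in Case II. No likelihood has to be maximized.

## 6. Concluding remarks

In a diffusing environment, the latent state can be recovered at the optimal rate even though the hazard that contains it cannot be learned uniformly. Smoothness is needed only for the quantity of interest.

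The results have limits. The wear rate does not depend explicitly on age, and the covariates are observed continuously. The spline dimension uses knowledge of $s$, and we do not claim the smallest possible asymptotic variance. Finally, the constants and $n_0$ deteriorate rapidly with $d$. The tuning in Algorithm 1 is chosen to establish what is statistically possible, and is not a recommendation for a small wind farm.

## Appendix A: Proof of Proposition 1

Rescale time so that $\tau=1$, and put $v(u)=E(A_uh)^2$ and $H_t=\int_{1-t}^1h(X_u)\,du$. By stationarity, $A_th+\gamma(X_t)$ has the law of $H_t+\gamma(X_1)$. On every path,

$$
\int_0^1\{H_t+\gamma(X_1)\}^2dt\ge\frac12\int_0^1\!\!\int_0^1(H_t-H_{t'})^2\,dt\,dt'.
$$

The right side has expectation $\int_0^1(1-u)v(u)\,du$. It therefore suffices to prove $\int_0^1(\frac34-u)v(u)\,du\ge0$.

By the spectral representation of $h(X_t)$, the function $v$ is a nonnegative mixture of $u^2$ and the functions $1-\cos\omega u$, $\omega>0$. The first contributes zero. The others contribute

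$$
\frac{\omega^2+\omega\sin\omega-4(1-\cos\omega)}{4\omega^2}.
$$

The numerator vanishes at zero and has derivative $(2+\cos\omega)\{\omega-3\sin\omega/(2+\cos\omega)\}$. The expression in braces vanishes at zero and has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2\ge0$. This proves the inequality. Equality holds for $h\equiv1$ and $\gamma\equiv-1/2$. ∎

## Appendix B: Properties of the environment

From now on $n$ is large, and $c,C$ are positive constants that are uniform over the model. In Case II we replace $(f,g)$ by $(f^*,\,g+t\int f)$. This leaves $\lambda$ unchanged, and gives $|f|\le M$ and $|g|\le4M$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho)$. The norm $\|u\|_{\mathcal E}^2=\|u\|_\rho^2+\mathcal E(u)$ is equivalent to the $H^1$ norm. Since $\rho$ and $1/\rho$ are Lipschitz,

$$
\|h\|_{-1}\asymp\sup\{\langle h,u\rangle:\|u\|_{\mathcal E}\le1\}.
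$$

Stationarity gives $\int b\cdot\nabla u\,\rho\,dx=0$, first on the domain of $\mathcal A$ and then by density on $W^{1,1}$. Hence the adjoint of $\mathcal L$ in $L^2(\rho)$ is $\mathcal L^\dagger=-\mathcal A-b\cdot\nabla$. It generates the time-reversed process, and $\langle-\mathcal Lu,u\rangle=\mathcal E(u)$.

Both $P_t=e^{t\mathcal L}$ and its adjoint $P_t^\dagger$ satisfy the standard bounds

$$
\begin{aligned}
\|P_tu\|_{\mathcal E}&\le Ct^{-1/2}\|u\|_\rho &&(0<t\le3),\\
\|P_tu\|_\rho&\le e^{-ct}\|u\|_\rho &&(\langle u,1\rangle=0),\\
\|P_1u\|_\infty&\le C\|u\|_{L^1}.
\end{aligned} \tag{5}
$$

These follow, respectively, from the spectral theorem for $\mathcal A$ with Duhamel's formula, from Poincaré's inequality, and from the argument of Nash (1958).

### B.1. Accumulated wear

**Lemma 1.** *Let $h$ be bounded and $\bar h=\langle h,1\rangle$.*

*(a) For $t\le3$, $E\sup_{u\le t}(A_uh)^2\le Ct\|h\|_{-1}^2$.*

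*(b) For $1\le t\le3$, $E\operatorname{Var}(A_th\mid X_t)\ge c\|h-\bar h\|_{-1}^2$.*

*Consequently $\ell(h)\asymp\|h\|_{-1}$.*

*Proof.* (a) We use the forward-backward martingale argument of Lyons and Zheng (1988). Let $v=(1+\mathcal A)^{-1}h$, so that $\|v\|_{\mathcal E}\asymp\|h\|_{-1}$. The processes

$$
m_u=v(X_u)-v(X_0)-A_u\mathcal Lv,\qquad m_u^\dagger=v(X_{t-u})-v(X_t)-\int_{t-u}^t\mathcal L^\dagger v(X_w)\,dw
$$

are martingales for the forward and reversed filtrations. Each has second moment $2u\mathcal E(v)$. Moreover,

$$
A_uh=A_uv+\tfrac12(m_u+m_t^\dagger-m_{t-u}^\dagger).
$$

Doob's inequality and $E\sup_{u\le t}(A_uv)^2\le t^2\|v\|_\rho^2$ give (a).

(b) We may assume $\bar h=0$. Put $v_u=\int_0^uP_w^\dagger h\,dw$. Then $E(A_th\mid X_t)=v_t(X_t)$ and $E(A_th)^2=2\int_0^t\langle h,v_u\rangle du$. Since $h-P_u^\dagger h=-\mathcal L^\dagger v_u$,

$$
E\operatorname{Var}(A_th\mid X_t)=2\int_0^t\langle h-P_u^\dagger h,v_u\rangle\,du=2\int_0^t\mathcal E(v_u)\,du.
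$$

By the Lax–Milgram theorem, $h=-\mathcal L^\dagger\phi$ for a centered $\phi$, and then $v_u=\phi-P_u^\dagger\phi$. For $u\in[1/2,1]$, the second bound in (5) gives $\|\phi\|_\rho\le C\|v_u\|_\rho$. The first bound and Poincaré's inequality then give

$$
\|h\|_{-1}\le C\|\phi\|_{\mathcal E}\le C(\|v_u\|_{\mathcal E}+\|\phi\|_\rho)\le C\mathcal E(v_u)^{1/2}.
$$

This proves (b). The last assertion follows from (a), (b) and $3|\bar h|\le\ell(h)+\ell(h-\bar h)$. ∎

### B.2. The ideal instrument

For a random array put $\|U\|^2=\varepsilon\sum_jEU_j^2$. If $U$ depends only on the path, then $[U,U]\asymp\|U\|^2$. Also $\|z^\pm\|\asymp\|z\|$ and $\|A^\pm h\|\le C\|h\|_{-1}$.

By Fubini's theorem,

$$
P(Y_j=1\mid X)=\exp\Big\{-\int_0^{s_j}V_j(u,X_u)\,du\Big\},\qquad V_j(u,x)=(s_j-u)f(x)+g(u,x)+\kappa(u,x).
$$

Factor this probability as $W_jW_j'$, corresponding to $[0,t_j]$ and $[t_j,s_j]$. Define

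$$
p_j(x)=E(W_j\mid X_{t_j}=x),\qquad Q_j\gamma(x)=E\{W_j'\gamma(X_{s_j})\mid X_{t_j}=x\},\qquad q_j=Q_j1,
$$

$$
k_j^h(x)=E(W_jA_{t_j}h\mid X_{t_j}=x).
$$

All of $W_j,W_j',p_j,q_j$ lie in $[c,C]$.

In Case I, $V_j(t_j+u,\cdot)=(1-u)f+g+\kappa$, so $Q_j$ does not depend on $j$. In that case we replace $p_j$ and $k_j^h$ by their averages over $j$. In both cases set

$$
\nu_j^h=k_j^h/p_j,\qquad Z^h=A^-h-(\nu^h)^-,\qquad \Sigma(h,h')=[Z^h,Z^{h'}].
$$

By the Markov property, for every $z\in\mathcal G$,

$$
[Z^h,z^-]=\varepsilon\sum_j\langle k_j^h-p_j\nu_j^h,\ q_jz_j\rangle=0. \tag{6}
$$

Thus $(\nu^h)^-$ is the projection of $A^-h$ onto $\{z^-:z\in\mathcal G\}$ for the inner product $[\cdot,\cdot]$.

**Lemma 2.** *For $h,h'\in\Phi$ and $\gamma\in\mathcal G$,*

$$
[Z^h,\gamma^+]=0,\qquad [Z^h,A^+h']=\Sigma(h,h'),\qquad \Sigma(h,h)\asymp\|h\|_{-1}^2.
$$

*Proof.* Let $U_j$ be a square integrable functional of $(X_{t_j+u})_{0\le u\le1}$. In Case I, let it be the same functional for all $j$. Then $z_j=E(W_j'U_j\mid X_{t_j}=\cdot)/q_j$ defines an element of $\mathcal G$. The Markov property and (6) give $[Z^h,U]=[Z^h,z^-]=0$. Taking $U=\gamma^+$ and $U=A^+h'-A^-h'$ proves the two identities.

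The upper bound on $\Sigma$ follows from Lemma 1(a). Lemma 1(b) gives $\|h-\bar h\|_{-1}\le C\|Z^h\|$. In Case II, $\int h\,dx=0$ implies $\|h\|_{-1}\le\|h-\bar h\|_{-1}$, which proves the lower bound. In Case I, subtracting $A^-(h-\bar h)$ from $Z^h$ gives

$$
\varepsilon\sum_jE\{\bar ht_j-\nu^h(X_{t_j})\}^2\le C\|Z^h\|^2.
$$

The mean of $\nu^h(X_{t_j})$ does not depend on $j$. Hence the left side is at least $\bar h^2(1-\varepsilon^2)/12$, and the lower bound follows again. ∎

### B.3. Low frequencies control all frequencies

Define $B$ on $\mathcal G$ by $(Bz,\gamma)=[z^-,\gamma^+]$. The Markov property gives

$$
(B^*\gamma)_j=\rho\,p_j\,Q_j\gamma_j,\qquad (Bz)_j=\rho\,Q_j^\dagger(p_jz_j), \tag{7}
$$

where $Q_j^\dagger$ is the adjoint in $L^2(\rho)$.

**Lemma 3.** *Let $S$ be $B$ or $B^*$, and let $z\in\mathcal G$.*

*(a) $\|Sz\|\le C\|\Pi_KSz\|+n^{-2}\|z\|$.*

*(b) There is $z^\circ\in\Gamma_K$ with $\|z^\circ\|\le C\|z\|$ and $\|S(z-z^\circ)\|\le Cn^{-2}\|z\|$.*

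*Proof.* By the Feynman–Kac formula, each of $Q_j$ and $Q_j^\dagger$ maps $w(0)$ to $w(1)$ for an equation

$$
w'=-\mathcal Aw\pm b\cdot\nabla w-V(t)w,
$$

with $V$ measurable and bounded by $C$. Put $\mathcal A_1=1+\mathcal A$ and write the equation as $w'=-\mathcal A_1w+F$, where $\|F\|_\rho\le C\|w\|_{\mathcal E}$.

The energy estimate gives $F\in L^2(0,1;L^2)$. By the spectral theorem, $w'$ and $\mathcal A_1w$ then belong to $L^2(t_0,1;L^2)$ for every $t_0>0$. This justifies the differentiations below.

Suppose $w(1)\ne0$. By forward uniqueness, $w$ does not vanish earlier. The quotient $\mathsf q=\|w\|_{\mathcal E}^2/\|w\|_\rho^2$ satisfies

$$
\mathsf q'=\frac{-2\|(\mathcal A_1-\mathsf q)w\|_\rho^2+2\langle(\mathcal A_1-\mathsf q)w,F\rangle}{\|w\|_\rho^2}\le\frac{\|F\|_\rho^2}{2\|w\|_\rho^2}\le C\mathsf q.
$$

Therefore $\mathsf q(t)\ge c\,\mathsf q(1)$ on $(0,1]$. Also,

$$
(\log\|w\|_\rho)'\le-\mathsf q+C\sqrt{\mathsf q}\le-\mathsf q/2+C.
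$$

Integrating gives

$$
\|w(1)\|_\rho\le Ce^{-c\,\mathsf q(1)}\|w(0)\|_\rho. \tag{8}
$$

If $\mathsf q(1)\ge(\log n)^{3/2}$, the right side of (8) is at most $n^{-3}\|w(0)\|_\rho$.

Otherwise, the cosine expansion of $w_1=w(1)$ gives

$$
\|w_1-\Pi_Kw_1\|_{L^2}\le K^{-1}\|\nabla w_1\|_{L^2}\le C(\log n)^{-1/4}\|w_1\|_{L^2}.
$$

For any measurable multiplier $\chi$ with values in $[c,C]$, it follows that

$$
\|\Pi_K(\chi w_1)\|_{L^2}\|w_1\|_{L^2}\ge\int\chi w_1\,\Pi_Kw_1\,dx\ge\frac c2\|w_1\|_{L^2}^2.
$$

In both situations, and trivially if $w(1)=0$,

$$
\|\chi w(1)\|_{L^2}\le C\|\Pi_K(\chi w(1))\|_{L^2}+Cn^{-3}\|w(0)\|_{L^2}.
$$

Applying this to each entry in (7) proves (a).

For (b) we use duality, as in Douglas (1966). By (a) applied to $S^*$, the linear functional

$$
(\Pi_KS^*y,\ n^{-2}y)\longmapsto(S^*y,z)
$$

has norm at most $C\|z\|$ on its domain, a subspace of $\Gamma_K\oplus\mathcal G$. Represent it by a pair $(z^\circ,z')$ of norm at most $C\|z\|$. Then $(y,Sz)=(y,Sz^\circ)+n^{-2}(y,z')$ for all $y$, which proves (b). ∎

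### B.4. Approximation of the ideal instrument

Only a slow rate is needed here.

**Lemma 4.** *With $\alpha=1/(2d+4)$, we have $\|\nu^h-\Pi_L\nu^h\|\le CL^{-\alpha}\|h\|_{-1}$.*

*Proof.* Let $\|h\|_{-1}=1$ and $0<\tau\le1$. In the definitions of $p_j$ and $k_j^h$, stop the integrals in $W_j$ and $A_{t_j}h$ at $t_j-\tau$, while still conditioning on $X_{t_j}$. Call the results $\tilde p$ and $\tilde k$, averaging over $j$ in Case I.

Then $\tilde p\in[c,C]$ and $\|p_j-\tilde p\|_\infty\le C\tau$. Lemma 1(a) and stationarity give $\|k_j^h-\tilde k\|_\rho\le C\sqrt\tau$. Hence $\tilde\nu=\tilde k/\tilde p$ is within $C\sqrt\tau$ of $\nu_j^h$ in $L^2$.

By the Markov property, $\tilde p$ and $\tilde k$ are images under $P_\tau^\dagger$ of functions with $L^2$ norm at most $C$. So their $L^2$ norms are at most $C$, and by (5) their $H^1$ norms are at most $C\tau^{-1/2}$. The product rule and Sobolev's inequality give

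$$
\|\nabla\tilde\nu\|_{L^1}+\|\tilde\nu\|_{L^{2+2/d}}\le C\tau^{-1/2}.
$$

Convolve the even periodic extension of $\tilde\nu$ with a product of Jackson kernels of degree at most $L$. These kernels are even and nonnegative, with mass one and first absolute moment $O(1/L)$. The result is a cosine polynomial. Its error is at most $CL^{-1}\tau^{-1/2}$ in $L^1$ and $C\tau^{-1/2}$ in $L^{2+2/d}$. By interpolation, the $L^2$ error is at most $CL^{-1/(d+2)}\tau^{-1/2}$. Take $\tau=L^{-1/(d+2)}$. ∎

## Appendix C: Proof of Theorem 1

Equip $\Phi$ with $\|\cdot\|_{-1}$ and choose an orthonormal basis $\phi_1,\dots,\phi_D$. Condition (3) gives $\sum_l\phi_l(x)^2\le\zeta^2$. Integrating yields $D\le\zeta^2\le n^{1-\delta}$. All $O_P$ statements are uniform over the model, and those involving $h$ or $h'$ refer to the supremum over the unit ball of $\Phi$.

### C.1. Sampling errors

**Lemma 5.** *On any fold $i$, and for $k\in\{K,L\}$, the following forms differ from their expectations by the stated amounts in operator norm.*

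*(a) $[z^-,\gamma^\pm]_i$ on $\Gamma_k\times\Gamma_k$: by $O_P(k^d\sqrt{\log n/n})$.*

*(b) $[U^h,\gamma^\pm]_i$ on $\Phi\times\Gamma_k$: by $O_P(\sqrt{Dk^d/n})$. Here $h\mapsto U^h$ is any linear family of path functionals, chosen independently of fold $i$, with $\|U^h\|\le C\|h\|_{-1}$.*

*(c) $[A^-h,A^\pm h']_i$ on $\Phi\times\Phi$: by $O_P(n^{-\delta/3})$.*

*Proof.* The normalized cosines are bounded by $2^{d/2}$.

In (a), the matrix is block diagonal in $j$ in Case II, and is the average of these blocks in Case I. Each block has order $(k+1)^d$, and there are at most $n$ entries in all the blocks. Apply Hoeffding's inequality to each entry.

In (b), fix a basis vector $\phi_l$. The error is represented by a centered sample mean in $\Gamma_k$. Its expected squared norm is at most $2^d(k+1)^d\|U^{\phi_l}\|^2/n$, using Jensen's inequality over $j$ in Case I. Summing over $l$ bounds the Hilbert–Schmidt norm.

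In (c), one unit contributes the matrix $H=\varepsilon\sum_jY_j\mathbf a_j^-(\mathbf a_j^\pm)^\top$, where $\mathbf a_j^\pm=((A^\pm\phi_l)_j)_l$ has length at most $3\zeta$. Thus $\|H\|\le9\zeta^2$. For a unit vector $v$, Lemma 1 gives

$$
E|Hv|^2\le9\zeta^2\varepsilon\sum_jE(v^\top\mathbf a_j^\pm)^2\le C\zeta^2,
$$

and the same holds for $H^\top$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the probability of a deviation larger than $x\le1$ by $2D\exp(-cnx^2/\zeta^2)$. Take $x=n^{-\delta/3}$. ∎

### C.2. The outcome residual

Put $\xi_j=I_j/\varepsilon-A_{s_j}f$. The hazards are bounded and $t\mapsto A_tf$ is Lipschitz, so

$$
E(Y_j\xi_j\mid X)=P(Y_j=1\mid X)\Big\{\varepsilon^{-1}\int_{s_j}^{s_j+\varepsilon}g(u,X_u)\,du+O(\varepsilon)\Big\}.
$$

Define $\bar g_j=\varepsilon^{-1}\int_0^\varepsilon P_u\{g(s_j+u,\cdot)\}\,du$. In both cases $\bar g\in\mathcal G$ and $\|\bar g\|\le C$. If each $U_j$ depends only on the path up to $t_j$, then

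$$
[U,\xi]=[U,\bar g^+]+O(\varepsilon\|U\|),\qquad E\Big(\varepsilon\sum_jY_jU_j\xi_j\Big)^2\le C\|U\|^2. \tag{9}
$$

The first statement uses the Markov property at $s_j$. The second holds because at most one $I_j$ is nonzero and $E(I_j\mid X)\le C\varepsilon$.

### C.3. The first fold

Let $\nu_L^h$ minimize $[A^-h-z^-,A^-h-z^-]$ over $\Gamma_L$. By (6), the equivalence $[z^-,z^-]\asymp\|z\|^2$ and Lemma 4, we have $\|\nu^h-\nu_L^h\|\le CL^{-\alpha}$. The empirical normal equations are

$$
[(\hat\nu^h-\nu_L^h)^-,z^-]_1=[A^-h-(\nu_L^h)^-,z^-]_1,\qquad z\in\Gamma_L.
$$

The right side has mean zero. Lemma 5(a) and (b) therefore give $\|\hat\nu^h-\nu_L^h\|=O_P(\sqrt{DL^d/n})=o_P(L^{-\alpha})$.

Put $\eta^h=\nu^h-\hat\nu^h$ and $B_K=\Pi_KB|_{\Gamma_K}$. Then $G^h=Z^h+(\eta^h)^-$. With probability tending to one,

$$
\|\eta^h\|\le CL^{-\alpha}\|h\|_{-1}\ \text{ for all }h\in\Phi,\qquad \|\hat B-B_K\|\le r. \tag{10}
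$$

From now on we condition on a first fold satisfying (10).

The singular value decomposition of $\hat B$ gives $\|R\|\le1/(2r)$ and $\|(1-\hat BR)\hat B\|\le r/2$. It also shows that $R\hat B$, $\hat BR$ and $1-\hat BR$ are contractions. Using the identity

$$
B_K-B_KRB_K=(1-\hat BR)\hat B+(1-\hat BR)(B_K-\hat B)+(\hat B-B_K)RB_K,
$$

we obtain

$$
\|RB_K\|\le\tfrac32,\qquad \|B_KR\|\le\tfrac32,\qquad \|B_K-B_KRB_K\|\le3r. \tag{11}
$$

### C.4. The second fold

By Lemma 2, $[G^h,\gamma^+]=(B\eta^h,\gamma)$. Thus $y^h=\Pi_KB\eta^h+e^h$, where

$$
(e^h,\gamma)=[G^h,\gamma^+]_2-[G^h,\gamma^+],\qquad\gamma\in\Gamma_K.
$$

Lemma 5(b) gives $\|e^h\|=O_P(\sqrt{DK^d/n})$.

By Lemma 3(b), there is $v^h\in\Gamma_K$ with $\|v^h\|\le CL^{-\alpha}$ and $\Pi_KB\eta^h=B_Kv^h+O(n^{-2})$. Hence, by (11),

$$
\|\hat v^h\|\le CL^{-\alpha}+\frac{\|e^h\|+Cn^{-2}}{2r}=O_P(\Lambda^{-1/2}). \tag{12}
$$

So $\hat Z^h=Z^h+(\omega^h)^-$, where $\omega^h=\eta^h-\hat v^h$ has norm $O_P(\Lambda^{-1/2})$. Moreover,

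$$
\Pi_KB\omega^h=(B_K-B_KRB_K)v^h-B_KRe^h+O(n^{-2}). \tag{13}
$$

Now apply Lemma 3(b) to the transient. There is $g^\circ\in\Gamma_K$ with $\|g^\circ\|\le C$ and $\|B^*(\bar g-g^\circ)\|\le Cn^{-2}$. By Lemma 2,

$$
[\hat Z^h,\bar g^+]=(B\omega^h,\bar g)=(\Pi_KB\omega^h,g^\circ)+O_P(n^{-2}).
$$

Put $\gamma^\circ=R^*B_K^*g^\circ$ and $S_2(h)=(e^h,\gamma^\circ)$. The array $\gamma^\circ$ is fixed given fold 1, and its norm is at most $C$. Both $rL^{-\alpha}$ and $\varepsilon$ are smaller than $\Lambda^{-1/2}\sqrt{D/n}$. Therefore (9), (11) and (13) give

$$
[\hat Z^h,\xi]=-S_2(h)+O_P\big(\Lambda^{-1/2}\sqrt{D/n}\big). \tag{14}
$$

The variable $S_2(h)$ is a centered sample mean of $\varepsilon\sum_jY_jG_j^h\gamma_j^\circ(X_{s_j})$. The last bound in (5) and the Markov property give

$$
E\{G_j^h\gamma_j^\circ(X_{s_j})\}^2\le C\,E(G_j^h)^2\,\|\gamma_j^\circ\|_{L^2}^2.
$$

By the Minkowski and Cauchy–Schwarz inequalities, $ES_2(\phi_l)^2\le C/n$. So the linear functional $S_2$ has norm $O_P(\sqrt{D/n})$.

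### C.5. The third fold

Let $f_\Phi$ be the $\|\cdot\|_{-1}$ projection of $f$ onto $\Phi$, and put $\Delta=\|f-f_\Phi\|_{-1}$. The equation in Step 3 is

$$
[\hat Z^h,A^+(\hat f-f_\Phi)]_3=[\hat Z^h,\xi]_3+[\hat Z^h,A^+(f-f_\Phi)]_3. \tag{15}
$$

We have $\hat Z^h=A^-h-(\hat\nu^h+\hat v^h)^-$, where $\hat\nu^h+\hat v^h\in\Gamma_L$ has norm $O_P(1)$. Lemmas 5 and 2 therefore give

$$
[\hat Z^h,A^+h']_3=\Sigma(h,h')+O_P(\Lambda^{-1/2}),\qquad [\hat Z^h,\hat Z^h]_3=O_P(1).
$$

In particular, with probability tending to one the system has an inverse of norm at most $C$. By the Cauchy–Schwarz and Markov inequalities and Lemma 1, the last term of (15) is $O_P(\Delta)$.

Put $S_3(h)=[G^h,\xi]_3-[G^h,\xi]$. Summing the variance bound in (9) over the basis gives $\|S_3\|=O_P(\sqrt{D/n})$. Apply the same argument to $(\hat v^h)^-$, conditionally on fold 2. By (12), the centered value of $[(\hat v^h)^-,\xi]_3$ is $O_P(\Lambda^{-1/2}\sqrt{D/n})$.

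Regard $\Sigma$ as an operator on $\Phi$ and $S_2,S_3$ as elements of $\Phi$. Combining these bounds with (14), we obtain

$$
\hat f-f=\Sigma^{-1}(S_3-S_2)+O_P\big(\Delta+\Lambda^{-1/2}\sqrt{D/n}\big) \tag{16}
$$

in $\|\cdot\|_{-1}$. Theorem 1 follows from Lemmas 1 and 2. ∎

## Appendix D: Remaining proofs

### D.1. Proof of Theorem 2

Put $k=\lceil n^{1/(2s+2+d)}\rceil$, and divide the cube into $k^d$ equal cells.

(i) Take continuous tensor-product splines of degree $\lceil s\rceil$ on this grid, centered in Case II. We use the standard approximation and inverse inequalities (Schumaker, 2007). For a spline $h$,

$$
\|h\|_{H^1}\le Ck\|h\|_{L^2},\qquad \|h\|_\infty\le Ck^{d/2}\|h\|_{L^2}.
$$

Together with

$$
\|h\|_{L^2}^2\le\|h\|_{-1}\|h\|_{H^1}, \tag{17}
$$

these give $\zeta^2\le Ck^{d+2}$. Since $s>0$, condition (3) holds for some $\delta>0$.

Let $\Pi$ be the $L^2$ projection onto the uncentered splines. It preserves integrals, and

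$$
\int(f^*-\Pi f^*)\psi=\int(f^*-\Pi f^*)(\psi-\Pi\psi)\le Ck^{-s-1}\|\psi\|_{H^1}.
$$

Thus $\Delta\le Ck^{-s-1}$. Since $D\le Ck^d$, Theorem 1 gives (i).

(ii) Fix a smooth nonzero function of integral zero supported inside the unit cube. Let $\varphi_l$ be its copy on cell $l$, with the same height. For $\sigma\in\{0,1\}^{k^d}$, put

$$
f_\sigma=1+c_0k^{-s}\sum_l\sigma_l\varphi_l.
$$

For small $c_0$ these functions belong to the model. The Varshamov–Gilbert bound gives at least $2^{k^d/8}$ vectors $\sigma$ at mutual Hamming distance at least $k^d/8$. For two distinct such vectors,

$$
\|f_\sigma-f_{\sigma'}\|_{-1}\asymp c_0k^{-s-1}.
$$

The upper bound is Poincaré's inequality on each cell, and the lower bound follows from (17). All $f_\sigma$ have the same integral, so this separation also holds for the targets in Case II.

For hazards $\lambda,\lambda'\ge1$, we have $\lambda\log(\lambda/\lambda')-\lambda+\lambda'\le(\lambda-\lambda')^2$. Even if the whole paths are revealed, the Kullback–Leibler divergence between the samples is therefore at most

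$$
N\int_0^3E\{\lambda(t)-\lambda'(t)\}^2dt. \tag{18}
$$

By Lemma 1 this is at most $Cc_0^2nk^{-2s-2}\le Cc_0^2k^d$. For small $c_0$, Fano's inequality (Tsybakov, 2009, Chapter 2) proves (ii).

(iii) Now let $k$ be arbitrary, and take $g_\sigma=1+\sigma_l$ on cell $l$. The same packing gives hazards separated by a constant in integrated mean square. By (18), their divergences are at most $CN$. Choose $k^d$ to be a sufficiently large multiple of $N$, or larger, and apply Fano's inequality. ∎

### D.2. Proof of Theorem 3

Define $h\in\Phi$ by $\Sigma(h,h')=\int h'\psi\,dx$ for all $h'\in\Phi$. By Lemma 2 and the assumptions, $\|h\|_{-1}\asymp1$. Since $\Lambda$ exceeds every power of $\log n$, (16) gives

$$
\int(\hat f-f^*)\psi\,dx=S_3(h)-S_2(h)+o_P(n^{-1/2}).
$$

Given fold 1, the two terms are independent centered sample means. Let $\sigma_n^2/n$ be the conditional variance of their difference, and set $\sigma_n=1$ if (10) fails. Appendix C shows that $\sigma_n\le C$.

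We have $\max_j|G_j^h|\le C(\zeta+L^{d/2}J^{1/2})\le n^{1/2-c}$. Also $\varepsilon\sum_jY_j|\xi_j|\le C$ and $\varepsilon\sum_j\|\gamma_j^\circ\|_\infty\le CK^{d/2}$. All summands are therefore uniformly $o(\sqrt n)$. Lindeberg's theorem applies once we show $\sigma_n\ge c$.

Condition also on the path of one unit in fold 3. Its uncentered contribution to $S_3(h)$ is zero if it leaves observation before age 2, or else equals

$$
\chi_j=G_j^h-\varepsilon\sum_{i\le j}G_i^hA_{s_i}f
$$

if it fails in bin $j$. Each of these failure events has conditional probability at least $c\varepsilon$. If the unit remains at risk to age 3, which has probability at least $c$, its contribution is $\chi_*=-\varepsilon\sum_iG_i^hA_{s_i}f$. The conditional variance is thus at least $c\varepsilon\sum_j(\chi_j-\chi_*)^2$. Since

$$
\chi_j-\chi_*=G_j^h+\varepsilon\sum_{i>j}G_i^hA_{s_i}f,
$$

the discrete Gronwall inequality, applied backward in $j$, gives

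$$
\varepsilon\sum_j(G_j^h)^2\le C\varepsilon\sum_j(\chi_j-\chi_*)^2.
$$

Taking expectations and using (6), we get $\sigma_n^2\ge c\|G^h\|^2\ge c\,\Sigma(h,h)\ge c$.

Finally, the $m$ replicates are independent and identically distributed given fold 1, and they share the scale $\sigma_n$. Their Student statistic therefore converges to the $t_{m-1}$ distribution. ∎

### D.3. Proof of Corollary 1

Taylor's theorem gives $\Delta\le C^{K+1}/(K+1)!=o(n^{-1})$. The Markov and Nikolskii inequalities for polynomials give $\|h\|_{H^1}\le CK^2\|h\|_{L^2}$ and $\|h\|_\infty\le CK^d\|h\|_{L^2}$ on $\Phi$. By (17), both $\zeta$ and $D$ are bounded by powers of $\log n$.

By (16), the entries of $u$ and $U$ are estimated with error $O_P(n^{-1/2})$. The map (4) is smooth near their true values. The error in coefficient $i$ is therefore

$$
\int(\hat f-f^*)\psi_i\,dx+o_P(n^{-1/2}),
$$

for a fixed smooth $\psi_i$ of integral zero. Differentiating the identity (4) with respect to coefficient $i$ shows that $\psi_i\ne0$. Some fixed centered polynomial then has nonzero integral against $\psi_i$, so Theorem 3 applies. ∎

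### D.4. Proof of Theorem 4

Under the first hypothesis, let $\theta=0$ and $g\equiv1$. Under the second, let $\theta=1/(8\log N)$, and let $g$ be constant on each of $k^d$ equal cells. Draw the cell values independently from $\mathcal N(1,\theta)$ conditioned on $[0,2]$.

Choose $k^d\ge N^3$. With probability tending to one, the units occupy distinct cells. Given any such covariates, their lifetimes under the mixture are independent with survival function $e^{-\theta t^2/2}Ee^{-tG}$, where $G$ is one cell value.

For an unconditioned normal $G$, this function is exactly $e^{-t}$. For that law, the Cauchy–Schwarz inequality gives

$$
E\big[(1+|G|)e^{3|G|};\ |G-1|>1\big]\le Ce^{-1/(4\theta)}=CN^{-2}.
$$

Conditioning therefore changes the survival function and its derivative by $O(N^{-2})$ on $[0,3]$. The total variation distance between the two laws of the sample is $O(1/N)$. The two values of $\theta$ differ by $1/(8\log N)$, and the two-point testing bound completes the proof. ∎

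## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. Ser. B* **80** 597–623.

Bardos, C. and Tartar, L. (1973). Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Ration. Mech. Anal.* **50** 10–25.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Christgau, A. M. (2025). Model-free methods for event history analysis and efficient adjustment. Ph.D. thesis. arXiv:2502.07906.

Christgau, A. M., Petersen, L. and Hansen, N. R. (2023). Nonparametric conditional local independence testing. *Ann. Statist.* **51** 2116–2144.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* **17** 413–415.

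Foias, C. and Temam, R. (1979). Some analytic and geometric properties of the solutions of the evolution Navier–Stokes equations. *J. Math. Pures Appl.* **58** 339–368.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* **28** 453–468.

Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. *Biometrika* **81** 61–71.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

McKeague, I. W. and Sasieni, P. D. (1994). A partly parametric additive risk model. *Biometrika* **81** 501–514.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* **105** 987–993.

Moghaddass, R. and Rudin, C. (2015). The latent state hazard model, with application to wind turbine reliability. *Ann. Appl. Stat.* **9** 1823–1863.

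Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* **80** 931–954.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* **56** 931–954.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge Univ. Press.

Singpurwalla, N. D. (1995). Survival in dynamic environments. *Statist. Sci.* **10** 86–103.

Sylvestre, M.-P. and Abrahamowicz, M. (2009). Flexible modeling of the cumulative effects of time-dependent exposures on the hazard. *Stat. Med.* **28** 3437–3453.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

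Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography* **16** 439–454.

Wang, X. and Ruppert, D. (2015). Optimal prediction in an additive functional model. *Statist. Sinica* **25** 567–589.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* **110** 910–922.
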